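# Shortest 2-Simple Paths Through a Fixed Number of Required Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shorter path constraint asks for a simple path from a source to a sink whose cost is below a given bound. On directed graphs, testing it is NP-hard as soon as one arc is required. Sellmann's filtering algorithms make two concessions: a path may visit nodes twice, and required arcs are examined one at a time. We show that, for a fixed number of required arcs, the second concession is unnecessary. In a directed graph without negative cycles, and for every $k\ge2$, a shortest path that contains $r$ required arcs, in any order, and visits each node at most $k$ times can be computed exactly. The algorithm is deterministic and polynomial for every fixed $r$. It extends to individual node and arc capacities, provided all are at least two. For polynomially bounded integer costs we also give a Monte Carlo filter that is at least as strong and runs in time $2^r\,\mathrm{poly}(n)$.

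**Keywords:** constrained shortest paths, required arcs, relaxed consistency, waypoint routing

## 1 Introduction

When a constrained shortest path problem is solved by tree search, branching decisions and side constraints force some arcs into the path. A lower bound should account for these arcs. In a directed graph, however, it is NP-complete to decide whether a simple path through even one given arc exists [8].

Sellmann [13] based cost-based filtering on *2-simple* paths, which visit each node at most twice. His relaxations ask for a separate cheap path through each required arc, and he points out that they are weakened by not enforcing the required arcs simultaneously. The natural bound is the cost of one 2-simple path through all of them. Joining shortest paths does not give this bound, because many of them may pass through the same node.

Later work covers several neighbouring problems. On undirected graphs, shortest simple paths through a fixed number of elements can be found in polynomial time [4, 16]. On directed graphs, the recent algorithms for disjoint shortest paths [2, 5, 11] apply when every section between required arcs is itself a shortest path. For a fixed number of terminal pairs, Giannopoulou et al. [9] either find paths that use each node at most twice or certify that no disjoint paths exist. Their algorithm ignores costs, and it does not decide whether paths of the first kind exist. Indeed, Bentert et al. [3] show that for every fixed congestion this question is NP-complete for some fixed number of pairs. Capacitated routes through given nodes have also been studied as waypoint routing [1] and connected flow [12]. Mannens et al. [12] prove NP-completeness for two demand nodes and unit capacities, and fixed-parameter tractability when there are no capacities.

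These results suggest that limiting the visits is hard whatever the limit. We prove that, when the number of required arcs is fixed and their order is free, only the limit one is hard. On directed graphs without negative cycles, and for every $k\ge 2$, a shortest $k$-simple path through $r\ge1$ required arcs can be found in time $n^{O(r^2)}$ times a polynomial in the input length. Neither the cost nor the limit $k$ is approximated. The proof shows that an optimal solution consists of one minimum cost flow and $O(r^2)$ shortest paths, so that it is enough to guess the ends of these paths.

Section 2 defines the relaxations. Section 3 analyses an optimal solution, and Section 4 derives the algorithm and its consequences for filtering. Section 5 gives a faster randomized filter for small costs.

## 2 Definitions and General Observations

Let $G=(V,E,c)$ be a directed graph with $n$ nodes, $m$ arcs, integer costs and no negative cycle. Let $s\neq t$ be the source and the sink. As in [13], a *path* may repeat nodes, and it is *$k$-simple* if it visits each node at most $k$ times. Cycles are directed and simple unless stated otherwise. We write $P[u,v]$ for the part of $P$ from $u$ to $v$.

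A *domain* $D$ is a pair of arc sets $req\subseteq pos$, the required and the possible arcs. We put $r=|req|$ and denote the cost bound by $B$.

**Definition 1.** *$S_k(D)$ is the least cost of a $k$-simple path from $s$ to $t$ that uses all arcs of $req$ and only arcs of $pos$. It is $\infty$ if there is no such path. The domain is* relaxed $S_k$-consistent *if $S_k(D)<B$ and, for every $e\in pos\setminus req$, both $S_k(req+e,pos)<B$ and $S_k(req,pos-e)<B$.*

Relaxed $S_1$-consistency is generalized arc-consistency (GAC). The strongest relaxation in [13], called $L_1$, is the maximum of the shortest path cost in $pos$ and the costs of shortest 2-simple paths through the individual required arcs. Hence $L_1\le S_2\le S_1$. If two required arcs lie on alternative branches, $L_1$ can be finite while $S_2=\infty$.

### 2.1 Two Necessary Restrictions

Deciding whether $S_1(D)<\infty$ is NP-complete for $r=1$. Given two terminal pairs of a disjoint paths problem [8], join the first sink to the second source by a required arc.

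If $r$ is unbounded, computing $S_k$ is NP-hard for every $k$. Split each node of an $n$-node graph into a required arc of cost 0, and give the original arcs cost 1. The solutions of cost $n-1$ are the Hamiltonian paths from source to sink.

### 2.2 Tours

We allow an individual capacity $k_v\ge2$ on the number of visits to each node $v$. Delete the arcs outside $pos$, and make the costs non-negative by node potentials. This shifts the costs of all $s$–$t$ paths equally.

For each required arc $(u,v)$, add a new node $\tau$ with arcs $(u,\tau)$ of cost $c_{uv}$ and $(\tau,v)$ of cost 0. The arc $(u,v)$ itself is kept. Add a *root* $\rho$ with arcs $(t,\rho)$ and $(\rho,s)$ of cost 0. The $q=r+1$ new nodes are the *terminals*.

A *multigraph* is a multiset of arcs of this graph, and copies of an arc are treated as different arcs. It is *balanced* if in-degree equals out-degree at every node. The number of its *visits* to a node is the in-degree. Connectivity always ignores directions.

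**Definition 2.** *A* tour *is a connected balanced multigraph that visits each terminal once and each other node $v$ at most $k_v$ times.*

By Euler's theorem, it suffices to find a cheapest tour. Each of the $q$ sections between consecutive terminals can be made simple, so we may assume $k_v\le q+1$. Number the arcs $1,\dots,m'$ and replace the cost $c_i$ by
$$(q+2)^{m'}c_i+(q+2)^{i-1}.$$
Now all costs are positive and have polynomial length. Among multigraphs with multiplicities at most $q+1$, strict cost comparisons are preserved and no two have the same cost. In particular, shortest paths are unique.

Assume that a tour exists, and let $H$ be the unique cheapest one. It has the following property.

> $(*)$ If $Z\subseteq H$ is non-empty, balanced and free of terminals, then the terminals are not all connected in $H-Z$.

Otherwise the component of $H-Z$ containing the terminals would be a cheaper tour.

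## 3 The Structure of a Cheapest Tour

A minimum cost flow provides balance and respects capacities, but it need not be connected. In this section we identify the parts of $H$ that hold it together.

### 3.1 Cycles and Corridors

A *corridor* is a set of non-terminal nodes of $H$ that is entered by exactly two arcs of $H$.

**Lemma 1.** *There are a set $M_0$ of at most $9q^2$ nodes, containing the terminals, and at most $3q$ disjoint corridors, such that every cycle of $H$ meets $M_0$ or one of the corridors.*

**Proof:** We contract node sets of $H$ one after another, deleting loops. Let $H^*$ be the current multigraph. Its contracted nodes and remaining terminals are called *hubs*, and the *degree* of a hub is its out-degree. A cycle is *free* if it contains no hub. Every contracted set will be connected and will avoid $\rho$. Thus, by $(*)$, deleting the arcs of a free cycle separates some hub from $\rho$.

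*One step.* Choose a free cycle $C$ for which the node set $U$ of the component of $\rho$ in $H^*-C$ is largest. This kind of choice is familiar from work on non-separating cycles [14]. Delete the nodes of $U$ from $H^*$, and let $X$ be the node set of a remaining component that contains a hub.

Every arc entering or leaving $X$ has its other end in $U$ and therefore belongs to $C$. Such arcs exist because $H^*$ is connected. Let $C$ meet $X$ in $\gamma\ge1$ maximal subpaths, called *passes*.

There is no free cycle inside $X$. Deleting one would leave the arcs inside $U$ and the arcs between $U$ and $X$ intact, contradicting the choice of $C$. The arcs inside $X$ that are not on $C$ form a balanced multigraph. They therefore split into $d$ paths from a hub to a hub with no hub in between, where $d$ is the total degree of the hubs in $X$. We call these paths *petals*.

Every pass meets a petal, because $X$ is connected and contains a hub. No petal meets two passes. Otherwise it has a subpath $W$ from a node $x$ on one pass to a node $x'$ on another, with no inner node on $C$. Delete the free cycle $W+C[x',x]$ instead of $C$. Then $U$ stays connected, and $C[x,x']$ joins $x$ to $U$. This again contradicts the choice of $C$.

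Hence $\gamma\le d$. We contract $X$ to a hub, which has degree $\gamma$, and repeat until no free cycle is left.

*Counting steps.* Call a step *idle* if $X$ contains only one hub and $\gamma=d$. The number of hubs plus their total degree starts at $2q$. It is unchanged by idle steps and decreased by all others. So fewer than $2q$ steps are not idle, and always $\gamma\le q$.

Each hub that is present initially, or is created by a non-idle step, is enlarged by a possibly empty *series* of idle steps. There are at most $3q$ series. In terms of nodes of $H$, a series is a chain $X_0\subset X_1\subset\dots\subset X_h$ in which every set is entered by the same number $\gamma$ of arcs.

*If $\gamma\ge2$, then $h\le2$.* Suppose $h\ge3$. In an idle step, meeting is a bijection between the passes and the petals. For $j=1,2$, let $Z_j$ consist of the passes of step $j$ and the petals of step $j+1$. These petals begin with the arcs leaving $X_j$ and end with the arcs entering it. So $Z_j$ splits into closed trails that alternate between passes and petals. The multigraphs $Z_1$ and $Z_2$ are arc-disjoint and contain no terminal.

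Let $x$ be a common node of a pass and a petal of step 2. Let $T_1\subseteq Z_1$ be the closed trail containing this petal, and $T_2\subseteq Z_2$ the one containing this pass. If $T_1+T_2\ne Z_1+Z_2$, put $Z=T_1+T_2$. Otherwise take a common node $x'$ of another pass and its petal in step 2, and put $Z=T_1[x,x']+T_2[x',x]$. Here the trails are cut on the petals and passes just named.

In both cases $Z$ is a connected, balanced, proper part of $Z_1+Z_2$. It contains a pass of step 1 and a petal of step 3.

Delete $Z_1+Z_2-Z$ from $H$. The set $X_0$ stays connected. A petal of step 1 joins it to $Z$, and $Z$ meets the cycle chosen in step 3. That cycle is intact and contains all arcs entering or leaving $X_3$, so every terminal outside $X_3$ is connected to it. All other terminals lie in $X_0$. This contradicts $(*)$.

*The sets.* For each series with $\gamma=1$ and $h\ge1$, the set $X_h\setminus X_0$ is a corridor. It is entered by one arc from $X_0$ and by one from outside $X_h$. These corridors are disjoint, since each non-terminal is absorbed into a hub at most once. Outside these series there are at most $2q+6q$ steps. Let $M_0$ consist of the terminals and the first nodes of the passes of those steps. Then $|M_0|\le q+8q^2$.

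A cycle of $H$ without terminals is free initially, but not at the end. Consider the first step that absorbs one of its nodes. The cycle does not lie inside $X$, so it enters $X$ at the first node of a pass. This node is in $M_0$ or in a corridor. □

### 3.2 Ladders

Fix an Euler traversal of $H$, and let $Y$ be one of these corridors. The traversal meets $Y$ in two maximal subpaths $P$ and $P'$. Both are shortest paths in $G[Y]$, since replacing them by shortest paths gives a tour that visits each node of $Y$ at most twice.

Let $R_1,\dots,R_p$ be the maximal common subpaths of $P$ and $P'$, in their order on $P$. We call them *rungs*; a rung may be a single node. Let $R_l$ run from $a_l$ to $b_l$. Shortest paths are unique, so two common nodes that occur in the same order on $P$ and $P'$ lie on the same rung. Hence $P'$ meets the rungs in reverse order. The same pattern occurs in directed Steiner networks [7].

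For $1\le l<p$, the cycle
$$C_l=P[b_l,b_{l+1}]+P'[b_{l+1},b_l]$$
contains $R_l$ and $R_{l+1}$. Two of these cycles meet only if they are consecutive, and then they meet in their common rung.

**Definition 3.** *If $p\ge4$, the* ladder *of $Y$ consists of the cycles $C_2,\dots,C_{p-2}$. Its* end rungs *are $R_2$ and $R_{p-1}$, and its* inner rungs *are $R_3,\dots,R_{p-2}$. Its* anchors *are $b_2$ and $b_{p-1}$. Its* rails *are $P[b_2,a_{p-1}]$ and $P'[b_{p-1},a_2]$.*

The cycles of a ladder add up to its rails plus one copy of each end rung. They meet the rest of $H$ only in the end rungs, of which the rest contains a second copy.

The *core* $K$ is obtained from $H$ by deleting the arcs of all rails and of both copies of all end rungs. The two ends of each end rung remain connected in $K$, through the rest of $C_1$ or $C_{p-1}$.

For each corridor, add to $M_0$ the first nodes of $P$ and $P'$, and the ends of those rungs $R_1,R_2,R_{p-1},R_p$ that exist. We obtain a set $M$ of at most $39q^2$ *marks*.

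Every cycle of $K$ contains a mark. By Lemma 1, we need only consider a cycle that meets a corridor, say in a node of $P$. Followed backwards, it runs along $P$ until it reaches the first node of $P$ or some $a_l$. The inner rungs are isolated in $K$, so this node is a mark.

### 3.3 Links

A *junction* is a mark or a node of in-degree at least two in $K$. Every other node on an arc of $K$ is a non-terminal that $H$ visits exactly once. So $K$ splits into *links*, which are paths from a junction to a junction with no junction in between.

**Lemma 2.** *There is a set $F$ of at most $2|M|$ links, each with distinct ends, with the following property. Delete from $K$ any links outside $F$, at most one ending at each junction. Then junctions that were connected in $K$ remain connected.*

**Proof:** We build classes of junctions that remain connected under every such deletion. Initially each mark is a class by itself. Process the other junctions in a topological order of the acyclic graph $K-M$.

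For the current junction $y$, choose two links ending at $y$. Their first nodes already belong to classes. If these classes are equal, add $y$ to that class; one of the two links will survive. Otherwise put both links into $F$, merge the two classes, and add $y$.

Afterwards, as long as some link joins two classes, put it into $F$ and merge them. There are fewer than $|M|$ merges in all, and finally junctions connected in $K$ share a class. □

We call the rails and the links in $F$ the *fixed paths*. There are at most $6q+78q^2\le84q^2$ of them. Let $h$ denote the multiplicity vector of what remains of $H$ after deleting their arcs.

An inner node of a fixed path is not a terminal, is not an end of a fixed path, and lies on no arc of $h$. It lies on two fixed paths if it belongs to an inner rung, and on one otherwise.

## 4 Shortest $k$-Simple Paths on Directed Graphs

**Theorem 1.** *Let $G$ be a directed graph without negative cycles, with $r\ge1$ required arcs and node capacities $k_v\ge2$. One can find a shortest $s$–$t$ path that contains the required arcs, in any order, and visits each node $v$ at most $k_v$ times, or report that none exists. The algorithm is deterministic and takes time $n^{O(r^2)}$ times a polynomial in the input length.*

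Fixing a connecting structure and completing it by a flow is a known approach to tours with repeated visits [6, 12]. Here the fixed paths may be long, so we cannot enumerate them. We prove with three lemmas that their ends determine all of $H$. The first says that an extra visit to an inner rung can be accommodated by dropping cycles of the ladder.

**Lemma 3.** *Let $\mathcal L$ be a set of ladders, $Z$ the sum of their cycles, and $N=H-Z$. Let $N'$ be a balanced multigraph such that*

1. *any two nodes among the terminals and the anchors of $\mathcal L$ that are connected in $N$ are connected in $N'$;*
2. *$N'+Z$ visits each terminal once and respects all capacities outside the inner rungs of $\mathcal L$;*
3. *$N'$ visits each node of these inner rungs at most once.*

*Then $cost(N')\ge cost(N)$.*

**Proof:** Discard the components of $N'$ that contain neither a terminal nor an anchor of $\mathcal L$. An isolated anchor counts as a component.

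Form an auxiliary undirected graph whose vertices are the remaining components and the cycles of the ladders in $\mathcal L$. Join consecutive cycles of each ladder. Join its first cycle to the component of its first anchor, and its last cycle to the component of its second anchor.

This graph is connected. Indeed, $H$ is connected, each ladder meets $N$ only in the components of its anchors, and condition 1 holds. Moreover, adjacent objects share a node, consecutive cycles are adjacent, and each cycle has degree at most two. We maintain these four properties.

Suppose that a node of an inner rung lies in a component $A$ and on two surviving cycles $C,C'$. Take a shortest auxiliary path from $A$ to $\{C,C'\}$, and say it ends at $C$. Delete $C$ and join $A$ to $C'$. The only neighbours of $C$ were $C'$ and its predecessor on that path, and both are still connected to $A$. The degree of $C'$ does not grow. So all four properties persist.

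When no such node is left, every node of an inner rung of $\mathcal L$ is visited at most twice, by condition 3. By condition 2, the surviving objects then form a tour. Hence $cost(H)\le cost(N')+cost(Z)$. □

Given a list of node pairs, let $\alpha(v)$ be the number of pairs that start at $v$, and $\omega(v)$ the number that end at $v$. A *completion* of the list is a non-negative integer vector $g$ on the arcs such that, at every node $v$,
$$\lambda_g(v):=\omega(v)+\sum_u g_{uv}=\alpha(v)+\sum_w g_{vw},$$
where $\lambda_g(v)=1$ for terminals and $\lambda_g(v)\le k_v$ otherwise.

Finding the cheapest completion is a minimum cost flow problem. Split each node $v$ into $v^-$, with supply $\omega(v)$, and $v^+$, with demand $\alpha(v)$. A *node arc* $(v^-,v^+)$ of cost 0 carries $\lambda_g(v)$. Each arc $(u,v)$ becomes an uncapacitated arc $(u^+,v^-)$.

For the list of ends of the fixed paths, $h$ is a completion, and $\lambda_h$ vanishes on their inner nodes. Note that the flow problem reserves no capacity at these inner nodes.

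**Lemma 4.** *The vector $h$ is the unique cheapest completion of the list of ends of the fixed paths.*

**Proof:** Distinct completions have distinct costs. So suppose that the residual network of $h$ has a negative cycle.

Let $\Lambda$ be the subgraph of the split network formed by the links outside $F$, including the node arcs of their inner nodes. These node arcs carry one unit and have capacity at least two. Thus every arc of $\Lambda$ can be traversed in both directions in the residual network, at opposite costs. Choose a negative residual cycle $\Gamma$ with the fewest arcs outside $\Lambda$.

*Claim: $\Gamma$ does not traverse arcs of two arc-disjoint links of $\Lambda$ backwards if these links end at the same junction $y$.*

If $\Gamma$ lies in $\Lambda$, it traverses whole links, because their inner nodes have degree two in $\Lambda$. It would then leave $y^-$ twice, which is impossible.

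Otherwise $\Lambda$ is a forest. For an undirected cycle in $\Lambda$ has non-zero cost by the perturbation, and one of its orientations would have been chosen as $\Gamma$. Deleting the arcs outside $\Lambda$ cuts $\Gamma$ into subpaths. Suppose two of them lie in the same tree, and take a node $u$ on one and a node $v$ on the other. Close $\Gamma[u,v]$ and $\Gamma[v,u]$ by the tree path between $u$ and $v$. This gives two closed walks of total cost $cost(\Gamma)$, each with fewer arcs outside $\Lambda$. One of them contains a negative cycle, a contradiction.

So $\Gamma$ meets each tree in at most one subpath. A tree path that uses arcs of both links passes through $y^-$, and it runs forwards on one of them. This proves the claim.

Let $Z$ be the sum of the cycles of all ladders, let $N=H-Z$, and let $N'$ result from $N$ by sending one unit around $\Gamma$. The multigraph $N$ consists of $h$ and $F$, less one copy of each end rung. The vector $h$ has two copies of each end rung, and $\Gamma$ changes each arc by at most one. So $N'$ is a balanced multigraph that contains $F$.

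Call a link *broken* if one of its arcs is absent from $N'$. A broken link lies outside $F$, its arcs have multiplicity one in $H$, and $\Gamma$ traverses one of them backwards. By the claim, at most one broken link ends at each junction. By Lemma 2, junctions connected in $K$ are connected in $N'$.

Now $N$ is $K$ plus one copy of each end rung, and the ends of these rungs are already connected in $K$. Terminals and anchors are junctions, so condition 1 of Lemma 3 holds.

Finally, $N'+Z$ consists of the fixed paths and a completion $h'$ with $\lambda_{h'}\le\lambda_h+1$. Nodes that are not inner nodes of fixed paths are visited $\lambda_{h'}(v)$ times. An inner node of exactly one fixed path is visited at most twice. A node of an inner rung is visited at most once by $N'$. So conditions 2 and 3 hold, and Lemma 3 contradicts $cost(\Gamma)<0$. □

**Lemma 5.** *Each fixed path is the shortest path between its ends among those whose inner nodes $v$ all satisfy $\lambda_h(v)=0$.*

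**Proof:** A fixed path $Q$ is of this kind. Suppose that a simple path $Q'$ of this kind is cheaper. Let $\mathcal L$ contain all ladders except the one, if any, that has $Q$ as a rail. Define $N$ and $Z$ as in Lemma 3, and put $N'=N-Q+Q'$.

If $Q$ is a link, its inner nodes lie on no other arcs. If $Q$ is a rail, they lie only on $Q$ and the other rail, and the ends of both rails stay connected through that rail and the end rungs. In both cases condition 1 holds.

Additional visits occur only at inner nodes of $Q'$. These are non-terminals with $\lambda_h=0$. Such a node lies on at most one fixed path other than $Q$, unless it is on an inner rung of $\mathcal L$, and there $N'$ visits it once. So conditions 2 and 3 hold, and Lemma 3 gives a contradiction. □

**Proof of Theorem 1:** Enumerate all lists of at most $84q^2$ pairs of distinct nodes. For each list:

1. Compute the cheapest completion $g$.
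2. For each pair, compute the shortest path whose inner nodes satisfy $\lambda_g=0$.
3. Test whether $g$ and these paths together form a tour.

Discard the list if a step fails. Return the cheapest tour found, or report that there is none.

Every output is a tour. By Lemmas 4 and 5, the list of ends of the fixed paths produces $H$. There are $n^{O(r^2)}$ lists, and each takes polynomial time. □

### 4.1 Relaxed $S_k$-Consistency

If $S_k(D)\ge B$, the search backtracks. Otherwise we examine each $e\in pos\setminus req$ with respect to the domain $D$. We remove $e$ if $S_k(req+e,pos)\ge B$, and we require it if $S_k(req,pos-e)\ge B$.

These reductions do not change the set of $k$-simple paths of cost below $B$ that fit the domain. One pass is therefore enough, and no evaluation involves more than $r+1$ required arcs.

**Corollary 1.** *On directed graphs without negative cycles, for every $k\ge2$ and every fixed number of initially required arcs, relaxed $S_k$-consistency can be achieved in polynomial time.*

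The same holds on undirected graphs with non-negative costs. Replace each edge by two opposite arcs and try all orientations of the required edges.

### 4.2 Waypoints and Arc Capacities

**Corollary 2.** *Consider a directed graph without negative cycles in which all node and arc capacities are at least two. For every fixed $r\ge2$, a cheapest closed walk through $r$ given nodes, in any order, that respects the capacities can be found in polynomial time.*

**Proof:** Split each node $v$ into an arc $(v',v'')$ of cost 0, and give both ends the capacity of $v$. Subdivide each original arc by a node with the capacity of that arc. For one of the given nodes $w$, take $w''$ as source and $w'$ as sink. Require the arcs of the other given nodes, and apply Theorem 1. □

## 5 A Faster Filter for Small Costs

Filtering does not need the exact value of $S_2$. Any test that lies between $S_2$ and $S_1$ will do. We obtain one by running the subset recursion of [10] in characteristic two. On undirected graphs, cancellation by reversing closed walks leads to simple paths [4, 15]. Reversal is not available here, but a weaker cancellation leads to 2-simple paths.

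**Theorem 2.** *For directed graphs with positive integer costs and any $\delta>0$, there is a randomized test that always rejects if $S_2(D)\ge B$, and accepts with probability at least $1-\delta$ if $S_1(D)<B$. Up to logarithmic factors in $B$, it uses $O\big((r+1)(n+m)B+2^r(r+1)^2B\big)$ operations in a field of size $O(n/\delta)$.*

**Proof:** Take a variable $x_e$ for each $e\in pos$. Let $X$ be the adjacency matrix with these entries, and work with formal power series over $GF(2)$. The entry $A_{uv}$ of $A=(I-X)^{-1}$ is the sum of the monomials of all paths from $u$ to $v$. The cost of a monomial is the cost of its multiset of arcs. Put
$$\theta=\prod_{e\in req}x_e\frac{\partial}{\partial x_e},\qquad \Phi=\theta A_{st}.$$
The operator $\theta$ keeps exactly the monomials in which every required arc has an odd exponent. So every monomial of $\Phi$ belongs to a path containing $req$. A simple $s$–$t$ path is the only path with its monomial. Hence every simple path containing $req$ appears in $\Phi$.

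We show that every cheapest monomial of $\Phi$ belongs to a 2-simple path. Let $\Delta=\det(I-X)$. All derivatives of $\Delta^2$ vanish in characteristic two, so
$$\Delta^2\Phi=\theta\big(\Delta\cdot(\Delta A_{st})\big).$$
By Cramer's rule, $\Delta A_{st}$ is the minor of $I-X$ without row $t$ and column $s$. Thus a monomial on the right has at most two arcs entering each node, and at most one entering $s$. Since $\Delta^2$ is 1 plus monomials of positive cost, every cheapest monomial of $\Phi$ also occurs on the left. Its path is therefore 2-simple.

Choose a field of characteristic two with at least $2n/\delta$ elements. Substitute $x_e=\xi_ez^{c_e}$ with independent uniform field elements $\xi_e$, and accept if $\Phi\not\equiv0 \pmod{z^B}$.

If the test accepts, $\Phi$ has a monomial of cost below $B$, and so $S_2(D)<B$. If $S_1(D)<B$, the cheapest monomials of $\Phi$ have cost below $B$. They give a non-zero polynomial of degree less than $2n$ in the $\xi_e$. By the Schwartz–Zippel lemma, it vanishes with probability at most $\delta$.

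To evaluate $\Phi$, sum over all orderings $e_1,\dots,e_r$ of $req$, with $e_i=(u_i,v_i)$:
$$\Phi=\sum A_{su_1}x_{e_1}A_{v_1u_2}\cdots x_{e_r}A_{v_rt}.$$
Both sides count paths with one selected traversal of each required arc. Only $r+1$ rows of $A$ occur. Since costs are positive, each is computed modulo $z^B$ in $O((n+m)B)$ operations from $A=I+AX$. Dynamic programming over the set of selected arcs and the last one selected evaluates the sum with $O(2^r(r+1)^2)$ products of polynomials of degree below $B$. □

General integer costs without negative cycles are first made non-negative by potentials, and $B$ is shifted accordingly. We then replace $c_e$ by $2nc_e+1$ and $B$ by $2nB$. A 2-simple path has fewer than $2n$ arcs, so its comparison with the bound is unchanged. If the costs are polynomially bounded, as assumed in [13], we may take $B$ to be polynomially bounded as well. Using the test in the pass of Section 4.1, with error $\delta/(2m+1)$, gives the following.

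**Corollary 3.** *On directed graphs with polynomially bounded integer costs and no negative cycles, there is a filter with running time $2^r\,\mathrm{poly}(n,\log(1/\delta))$ that makes every reduction of the $S_2$ filter. With probability at least $1-\delta$, it excludes no simple path of cost below $B$ that fits the domain.*

## 6 Conclusion

Table 1 places the new bounds between GAC and the relaxation $L_1$.

| Filtering strength | Required arcs | Complexity |
|---|---|---|
| GAC, that is, $S_1$ | jointly | NP-hard for $r=1$ [8] |
| between $S_2$ and $S_1$ | jointly | $2^r\,\mathrm{poly}(n)$, Monte Carlo, polynomially bounded costs |
| exactly $S_k$, any $k\ge2$ | jointly | $n^{O(r^2)}\cdot\mathrm{poly}$, deterministic |
| $L_1$ | separately | $O(n(m+n\log n))$ [13] |

**Table 1.** Filtering on directed graphs without negative cycles.

For a fixed number of required arcs, allowing a second visit to each node turns an NP-hard problem into one that can be solved exactly. Unless P = NP, neither the condition $k\ge2$ nor the bound on $r$ can be dropped. The free order of the required arcs is what distinguishes the problem from routing prescribed pairs, which remains hard under every fixed congestion [3].

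The exponent in Theorem 1 is large, so the test of Section 5 is the more realistic candidate for use in a solver. We do not know whether $S_2$ itself can be computed in time $f(r)$ times a polynomial.

## References

1. S. Akhoondian Amiri, K.-T. Foerster, R. Jacob, S. Schmid. Charting the algorithmic complexity of waypoint routing. *ACM SIGCOMM Computer Communication Review*, 48(1), 2018.
2. S. Amiri. Directed $k$ disjoint shortest paths is polynomial for every fixed $k$. arXiv:2611.36595, 2026.
3. M. Bentert, D. Cavallaro, A. Heindl, K. Kawarabayashi, S. Kreutzer, J. Schröder. The directed disjoint paths problem with congestion. arXiv:2507.12096, 2025.
4. A. Björklund, T. Husfeldt, N. Taslaman. Shortest cycle through specified elements. *Symposium on Discrete Algorithms (SODA)*, 2012.
5. Y. Cao, H. Qi, H. Wang. Directed $k$-disjoint shortest paths in polynomial time. arXiv:2611.34013, 2026.
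6. S. Cosmadakis, C. Papadimitriou. The traveling salesman problem with many visits to few cities. *SIAM Journal on Computing*, 13(1), 1984.
7. J. Feldman, M. Ruhl. The directed Steiner network problem is tractable for a constant number of terminals. *SIAM Journal on Computing*, 36(2), 2006.
8. S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2):111–121, 1980.
9. A. Giannopoulou, K. Kawarabayashi, S. Kreutzer, O. Kwon. The canonical directed tree decomposition and its applications to the directed disjoint paths problem. arXiv:2009.13184, 2020.
10. M. Held, R. Karp. A dynamic programming approach to sequencing problems. *Journal of the SIAM*, 10(1), 1962.
11. W. Lochet, M. S. Ramanujan, S. Saurabh. Directed disjoint shortest paths via guillotine cuts. arXiv:2611.36548, 2026.
12. I. Mannens, J. Nederlof, C. Swennenhuis, K. Szilágyi. On the parameterized complexity of the connected flow and many visits TSP problem. arXiv:2106.11689, 2021.
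13. M. Sellmann. Cost-based filtering for shorter path constraints. *Principles and Practice of Constraint Programming (CP)*, 2003.
14. C. Thomassen, B. Toft. Non-separating induced cycles in graphs. *Journal of Combinatorial Theory, Series B*, 31(2), 1981.
15. M. Wahlström. Abusing the Tutte matrix: an algebraic instance compression for the K-set-cycle problem. *Symposium on Theoretical Aspects of Computer Science (STACS)*, 2013.
16. J. Zhao, M. Xiao. Algorithms for minimum-sum disjoint paths in undirected graphs. arXiv:2612.20867, 2026.
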